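# RECOVERING THE DISCRIMINANT SUBSPACE BY STEP-WISE PROJECTION PURSUIT

Claude

*Autonomous unpublished manuscript*

**Summary**

Step-wise projection pursuit is studied for finite location mixtures of an ellipsoidally symmetric density with unknown radial form and scatter matrix. An index based on the characteristic function is introduced. If the components are normal scale mixtures with a self-decomposable mixing variable (for instance normal, Student, Cauchy, Laplace or stable), all its local maxima lie in the discriminant subspace, and step-wise maximization gives a basis of that subspace. Neither separation of the clusters nor moments are required. For arbitrary normal scale mixtures with finite variance and square integrable marginal density, a local maximum of the quadratic Renyi index lies in the subspace once it exceeds the noise value by the factor $\sqrt{27/(8\pi)}=1.036\ldots$. This factor is best possible, and no factor suffices for any other Renyi order above one. Sample versions are given. If the radial form is unrestricted, no affine invariant one-dimensional index always recovers the subspace.

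**Keywords:** projection pursuit, discriminant subspace, normal scale mixture, Renyi entropy, Nash inequality.

## 1. Introduction

Projection pursuit (Friedman, Tukey (1974), Huber (1985), Jones, Sibson (1987)) explores a $p$-variate vector $X$ by maximizing a projection index (PI). Here a PI is a functional $Q(U)$ of the law of $U'X$ which is unchanged by shifts and nonzero rescalings of $U'X$. The step-wise procedure chooses

$$U_i\in\arg\max\{Q(U):\ 0\ne U\in L_i\},\qquad L_i=\{U:\ U'\mathbf SU_j=0,\ j<i\},\tag{1}$$

where $\mathbf S$ is the total scatter matrix.

The main result of Yenyukov (1988), his Lemma 1, concerns the Renyi indices

$$Q_\beta(U)=s^\beta\int f^{1+\beta}(z)\,dz,\qquad\beta>0,$$

where $f$ and $s^2$ are the density and the variance of $U'X$. It asserts that (1) gives a basis of the discriminant subspace $\Omega$ for every location mixture of a positive, unimodal, ellipsoidally symmetric density with enough moments. We shall see that this is false for every $\beta>0$. Our purpose is to obtain the asserted conclusion with another index for a wide class of components, and to find sharp conditions under which it holds for $Q_1$.

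The closest earlier guarantees are of two kinds. For normal components one can use kurtosis, outside exceptional configurations (Peña, Prieto (2001)), or kurtosis together with skewness when there are two groups (Radojičić, Nordhausen, Virta (2021)). One can also use Shannon entropy, thanks to its monotonicity under added normal noise (Huber (1985), Goyal, Shetty (2019)). For ellipsoidal components there are the eigenvector methods of Tyler et al. (2009) and Peña, Prieto, Viladomat (2010). They require that no signal eigenvalue equal the noise eigenvalue, and this can fail (see Becquart et al. (2024)). We know of no earlier explicit PI proved to recover $\Omega$ for all numbers, weights and positions of components of unknown heavy-tailed form.

Some defects of Renyi indices are also known. The normal law does not minimize $Q_1$ (see Jones, Sibson (1987)), and Renyi entropy can fail in source separation (Pham, Vrins, Verleysen (2008)).

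Section 2 describes the model. Section 3 contains the main result, recovery without separation or moments for normal scale mixtures satisfying a convexity condition. Section 4 gives the sharp threshold for $Q_1$, and Section 5 treats estimation. Section 6 shows that the other Renyi orders have no threshold, and that every PI needs some restriction on the radial form.

## 2. Probability model of the clusters.

Let

$$X=M_\nu+Y,\qquad P(\nu=i)=a_i>0,\quad i=1,\dots,k,\tag{2}$$

where $k\ge2$ and the centres $M_i$ are distinct. The vector $Y$ is independent of $\nu$ and has density proportional to $d(y'\mathbf W^{-1}y)$, with $\mathbf W$ positive definite and the generator $d$ nonincreasing. The discriminant subspace and the noise subspace are

$$\Omega=\operatorname{span}\{\mathbf W^{-1}(M_i-M_j)\},\qquad N=\{U:\ U'M_1=\dots=U'M_k\}.$$

They are $\mathbf W$-orthogonal complements. Put $q=\dim\Omega$ and write $U=U^++U^-$ with $U^+\in\Omega$, $U^-\in N$. Up to a shift, $U'X$ has the law of

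$$m_\nu+wZ,\qquad m_i=(U^+)'M_i,\qquad w^2=w^2(U)=U'\mathbf WU=w^2(U^+)+w^2(U^-),\tag{3}$$

where $Z$ is a coordinate of $\mathbf W^{-1/2}Y$. Thus $U^-$ changes only the noise scale $w$.

We take for $\mathbf S$ the covariance matrix of $X$. Where no moments are assumed, any positive definite affine equivariant scatter functional may be taken. In both cases $\Omega$ and $N$ are $\mathbf S$-orthogonal. Indeed, put the origin at $M_1$ and let $\Pi U=U^+-U^-$. By (3), $\Pi'X$ has the law of $X$. Hence $\Pi'\mathbf S\Pi=\mathbf S$, which gives $(U^+)'\mathbf SU^-=0$. Consequently, if $U_1,\dots,U_{i-1}$ lie in $\Omega$, then

$$L_i=(L_i\cap\Omega)\oplus N,\qquad\dim(L_i\cap\Omega)=q-i+1.\tag{4}$$

The angle between $U$ and $\Omega$ is defined by $\sin^2\theta(U)=(U^-)'\mathbf SU^-/U'\mathbf SU$. We call a PI *exact* for a mixture if at each step $i\le q$ the maximum in (1) is attained and all maximizers lie in $\Omega$.

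Our counterexamples will be *linear mixtures*, in which $p\ge2$, $\mathbf W=w_0^2\mathbf I$ and $M_i=(m_i,0,\dots,0)'$. Their projections are, up to scale, $m_\nu+w_0Z$ on $\Omega$, $Z$ on $N$, and $m_\nu+wZ$, with every $w>w_0$, in the other directions.

The positive results concern *normal scale mixtures*

$$Y=\sqrt V\,\mathbf W^{1/2}G,\qquad\psi(x)=E e^{-xV/2},\tag{5}$$

where $G$ is standard normal and $V>0$ is independent of $G$. These are the ellipsoidal densities whose marginal law is admissible in every dimension (Schoenberg (1938)). In Section 3 we also assume that

$$x\mapsto\log\psi(x)-\log\psi(cx)\ \text{ is convex on }[0,\infty)\text{ for each }c\in(0,1).\tag{6}$$

Condition (6) holds if $V$ is self-decomposable, that is, if for each $c\in(0,1)$ it has the law of $cV+V_c$ with independent terms. For then $\psi(x)/\psi(cx)=Ee^{-xV_c/2}$, which is log-convex by Hölder's inequality. Constants and positive stable laws are self-decomposable. So are the generalized inverse Gaussian laws, including the gamma and inverse gamma laws (Halgreen (1979)). Hence (6) covers normal, stable, Laplace and symmetric generalized hyperbolic components, and Student components with any number of degrees of freedom.

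## 3. A PI that requires no separation of the clusters.

Put $F_U(x)=|E\exp(\mathrm i\sqrt x\,U'X)|$ and

$$J(U)=\sup_{x,y\ge0}\Big\{F_U\Big(\frac{x+y}2\Big)^2-F_U(x)F_U(y)\Big\}.\tag{7}$$

This is a PI with values in $[0,1]$, measuring the failure of $F_U$ to be log-convex. Its definition uses no moments and no knowledge of $k$, $\mathbf W$ or $d$.

**Theorem 1.** *Let (2), (5) and (6) hold.*

*(a) $J$ is continuous on $R^p\setminus\{0\}$, and $J(U)=0$ if and only if $U\in N$.*

*(b) If $U^+\ne0$ and $U^-\neq0$, then $J(U^++cU^-)$ is strictly decreasing in $c\ge0$.*

*(c) Let $U_i$ be any local maximizer of $J$ on $L_i\setminus\{0\}$, successively for $i=1,\dots,q$. Then $U_1,\dots,U_q$ is a basis of $\Omega$, all $J(U_i)$ are positive, and $J$ vanishes on $L_{q+1}$.*

*In particular $J$ is exact, and $q$ is the number of steps with a positive maximum.*

**Proof.** By (3),

$$F_U(x)=P(\sqrt x)^{1/2}\,\psi(w^2x),\qquad P(\xi)=\sum_{i,j}a_ia_j\cos\big((m_i-m_j)\xi\big)\in[0,1].$$

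Let $J_T$ be the supremum (7) restricted to $x,y\le T$. The expression in braces vanishes at $x=y=0$ and is at most $\psi(w^2(x+y)/2)^2$. Therefore

$$0\le J(U)-J_T(U)\le\psi(w^2T/2)^2.\tag{8}$$

Since $\psi(\infty)=0$, the function $J$ is a locally uniform limit of continuous functions. Moreover, the supremum in (7) is attained whenever it is positive.

If $U\in N$, then $F_U(x)=\psi(w^2x)$ is log-convex and $J(U)=0$.

Now let $U\notin N$, so that the $m_i$ are not all equal, and suppose that $J(U)=0$. Taking $y=0$ shows that $F_U(x)=0$ implies $F_U(x/2)=0$. As $F_U$ is continuous and $F_U(0)=1$, it has no zeros. Thus $P>0$, and $\log F_U$ is continuous and midpoint convex, hence convex.

Both $\log F_U(x)$ and $\log\psi(w^2x)$ are convex and bounded above on $[0,\infty)$. Their derivatives are therefore nondecreasing and nonpositive, and have finite variation on $[1,\infty)$. Subtracting these derivatives at $x=\xi^2$, we find that

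$$\Delta(\xi)=\frac{P'(\xi)}{\xi P(\xi)}$$

has finite variation on $[1,\infty)$.

On the other hand, $P$ is even and $P''(0)<0$. So $P'(-\delta)=-P'(\delta)=2\alpha$ for some $\delta\in(0,1)$ and $\alpha>0$. The trigonometric polynomial $P'$ is almost periodic: there is $A$ such that every interval of length $A$ contains a point $\xi$ with $\sup_u|P'(u+\xi)-P'(u)|\le\alpha$. For each $l\ge1$ choose such a point $\xi_l$ in $[l(A+2),\,l(A+2)+A]$. Since $0<P\le1$,

$$\Delta(\xi_l-\delta)\ge\alpha/\xi_l,\qquad\Delta(\xi_l+\delta)<0.$$

The intervals $[\xi_l-\delta,\xi_l+\delta]$ are disjoint subsets of $[1,\infty)$. Hence the variation of $\Delta$ is at least $\sum_l\alpha/\xi_l=\infty$. This contradiction proves (a).

For (b), consider two projections with the same centres $m_i$, not all equal, and with scales $w<\tilde w$. Denote their functions by $F,\tilde F$ and their indices by $J,\tilde J$. Then $\tilde F=\rho F$, where $\rho(x)=\psi(\tilde w^2x)/\psi(w^2x)$. The function $\rho$ is log-convex by (6), and $\rho(x)<1$ for $x>0$.

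By (a), $\tilde J>0$. It is therefore attained at some $(x,y)$, and $z=(x+y)/2>0$. Using $\rho(x)\rho(y)\ge\rho(z)^2$, we get

$$0<\tilde J=\rho(z)^2F(z)^2-\rho(x)\rho(y)F(x)F(y)\le\rho(z)^2\{F(z)^2-F(x)F(y)\}\le\rho(z)^2J<J.$$

Together with (3), this gives (b).

For (c), suppose that $U_1,\dots,U_{i-1}\in\Omega$ and $i\le q$, so that (4) holds. A vector of $N$ is not a local maximizer on $L_i$, because adding a small nonzero vector of $L_i\cap\Omega$ makes $J$ positive. A vector with $U^+\ne0$ and $U^-\ne0$ is not a local maximizer either, by (b). Thus $U_i\in\Omega$. After $q$ steps we have an $\mathbf S$-orthogonal basis of $\Omega$, and $L_{q+1}=N$. ∎

**Remark.** Locating maximizers through monotonicity in the noise level is the familiar argument for Shannon entropy with normal noise. The new ingredient is the functional (7), which has this monotonicity for all laws (6) simultaneously.

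## 4. The sharp threshold for the quadratic Renyi index.

We now drop (6) and assume (5) with $EV=1$. Then $\mathbf S=\mathbf B+\mathbf W$, where $\mathbf B$ is the covariance matrix of $M_\nu$, and $s^2=b^2+w^2$ with $b^2=U'\mathbf BU$. Let $t_1\ge\dots\ge t_q$ be the positive eigenvalues of $\mathbf W^{-1}\mathbf B$.

Write $\gamma_\tau$ for the density of $N(0,\tau)$. We treat $Q_1$ together with its kernel smoothed versions

$$K_h(U)=s\int(f*\gamma_{h^2s^2})^2\,dz,\qquad h\ge0,\qquad K_0=Q_1.$$

Put $\bar V=(V_1+V_2)/2$, where $V_1,V_2$ are independent copies of $V$, and $\Lambda=\bar V+h^2$. On $N$ the index equals

$$g_h=E(4\pi\Lambda)^{-1/2}.$$

This is finite for $h>0$. For $h=0$ it is finite exactly when $Z$ has a square integrable density. Finally, put $\kappa=\sqrt{27/(8\pi)}$.

**Theorem 2.** *Let (2) and (5) hold, with $EV=1$ and $g_h<\infty$.*

*(a) For every $U\ne0$,*

$$-\frac{d}{dc}\log K_h(U^++cU^-)\Big|_{c=1}\ \ge\ \Big(\frac{K_h(U)^2}{\kappa^2g_h^2}-1\Big)\sin^2\theta(U).\tag{9}$$

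*Hence, if $U_1,\dots,U_{i-1}\in\Omega$, every local maximizer on $L_i$ with $K_h>\kappa g_h$ lies in $\Omega$.*

*(b) Suppose that $g_0<\infty$ and, for some $j\le q$,*

$$(1+t_j)\Big(\sum_ia_i^2\Big)^2>\kappa^2.\tag{10}$$

*Then for $h=0$ and all sufficiently small $h>0$ the first $j$ vectors (1) lie in $\Omega$. For $j=q$ the index is exact.*

*(c) For every $\kappa_1\in(1,\kappa)$ and $p\ge2$ there is a mixture with normal components for which $\max Q_1>\kappa_1g_0$ and no global maximizer of $Q_1$ lies in $\Omega$.*

We use the sharp one-dimensional Nash inequality (Carlen, Loss (1993)): every probability density $u$ in the Sobolev space $H^1(R)$ satisfies

$$\int(u')^2\ \ge\ \frac{16\pi^2}{27}\Big(\int u^2\Big)^3.\tag{11}$$

Its connection with quadratic Renyi entropy under normal noise is known; see Bobkov, Marsiglietti (2017). The point below is that passing to an arbitrary scale mixture costs nothing in the constant.

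**Proof.** Fix the $m_i$ and put

$$u_\tau(z)=\sum_ia_i\gamma_\tau(z-m_i),\qquad r(\tau)=\int u_\tau^2=\sum_{i,j}a_ia_j\gamma_{2\tau}(m_i-m_j).$$

Expanding the square in $K_h$ gives

$$K_h(U)=(b^2+w^2)^{1/2}R(w^2),\qquad R(\tau)=E\,r(\tau\Lambda+h^2b^2).\tag{12}$$

We have $r(\tau)\le C\tau^{-1/2}$, $|r'(\tau)|\le C\tau^{-3/2}$ and $E\Lambda^{-1/2}<\infty$. Hence $K_h$ is continuous, and $R$ may be differentiated under the expectation.

The heat equation and (11) give $-r'=\int(u_\tau')^2\ge2\pi\kappa^{-2}r^3$. With $r$ evaluated at $\tau\Lambda+h^2b^2$, Hölder's inequality gives

$$R^3\le E(\Lambda r^3)\,(E\Lambda^{-1/2})^2=4\pi g_h^2\,E(\Lambda r^3).$$

Therefore

$$-R'=E(-\Lambda r')\ge\frac{R^3}{2\kappa^2g_h^2},\qquad-\frac{\partial\log K_h}{\partial(w^2)}\ge\frac1{2s^2}\Big(\frac{K_h^2}{\kappa^2g_h^2}-1\Big).$$

Along $U^++cU^-$ the $m_i$ and $b$ are constant, and $d(w^2)/dc=2s^2\sin^2\theta(U)$ at $c=1$. This proves (9). The path stays in $L_i$ by (4), so (a) follows.

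For (b), the first $j$ eigenvectors of $\mathbf W^{-1}\mathbf B$ span a subspace on which $b^2\ge t_jw^2$. Keeping only the diagonal terms of $r$, we obtain on this subspace

$$K_h\ge\Big(\sum a_i^2\Big)\,E\Big[4\pi\Big(\frac{\bar V}{1+t_j}+h^2\Big)\Big]^{-1/2}.\tag{13}$$

At $h=0$ the ratio of the right side to $g_h$ equals $(1+t_j)^{1/2}\sum a_i^2>\kappa$. The ratio is continuous at $h=0$ by monotone convergence. The subspace meets each $L_i$, $i\le j$, nontrivially. So each of the first $j$ maxima exceeds $\kappa g_h$, and (a) applies by induction.

For (c), take $V=1$, so that $g_0^2=1/(4\pi)$. The density $f_0(z)=(1+\cos z)/(2\pi)$ on $[-\pi,\pi]$ is extremal in (11), and its variance is $\pi^2/3-2<3/2$. The function $r_0(\tau)=\int(f_0*\gamma_\tau)^2$ is continuously differentiable on $[0,\infty)$, with $r_0(0)=3/(4\pi)$ and $r_0'(0)=-1/(4\pi)$. Put $\Phi(\tau)=4\pi(b^2+\tau)r_0(\tau)^2$. Then

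$$\Phi(0)=\frac{9b^2}{4\pi},\qquad(\log\Phi)'(0)=\frac1{b^2}-\frac23.$$

Choose $b^2\in(\pi^2/3-2,\,3/2)$ so close to $3/2$ that $\Phi(0)>\kappa_1^2$. There are then $0<\tau_0<\tau_1$ with

$$\kappa_1^2<\Phi(\tau_0)<\Phi(\tau_1).$$

Approximate $f_0$ weakly by finitely supported laws of variance exactly $b^2$. To do so, discretize $f_0$ symmetrically and supply the missing variance by two remote symmetric atoms whose mass tends to zero. Take these as the laws of $m_\nu$. By (12), the value of $(Q_1/g_0)^2$ at $w^2=\tau$ tends to $\Phi(\tau)$ for each $\tau>0$. For a close enough approximation, the linear mixture with $w_0^2=\tau_0$ has the required properties. ∎

**Example 1.** Take two equally weighted normal components at Mahalanobis distance $2m$, with $p\ge2$. On $\Omega$,

$$Q_1/g_0=\tfrac12(1+m^2)^{1/2}(1+e^{-m^2}).$$

At distance 3 this equals $0.996\ldots<1$. Every noise direction then beats the discriminant direction, which contradicts Lemma 1 of Yenyukov (1988) for $\beta=1$. By (10), $Q_1$ is exact at every distance of at least 3.64. The example also shows that $\kappa^2=1.074\ldots$ in (10) cannot be replaced by a number below $13/16$. The index $J$ is exact at all positive distances.

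## 5. Estimating the indices and the subspace.

Let $X_1,\dots,X_n$ be a sample from (2). For $|U|=1$, define $\hat J(U)$ by inserting the empirical characteristic function in (7) and restricting the supremum to $x,y\le T_n$. For $h>0$ put

$$\hat K_h(U)=\frac1{n(n-1)}\sum_{i\ne j}\gamma_{2h^2}\Big(\frac{U'(X_i-X_j)}{(U'\hat{\mathbf S}U)^{1/2}}\Big).$$

Let $\hat U_1,\dots,\hat U_q$ be obtained from (1) with the estimated index and an estimate $\hat{\mathbf S}$ of $\mathbf S$. Since (9) holds for every $h$, the bandwidth need not tend to zero.

**Theorem 3.** *(a) Fix a mixture as in Theorem 1. Let $\hat{\mathbf S}\to\mathbf S$ almost surely, $T_n\to\infty$ and $\log T_n=o(n)$. For the index $\hat J$, $\operatorname{span}(\hat U_1,\dots,\hat U_q)\to\Omega$ almost surely.*

*(b) Let (2) and (5) hold with $EV=1$. Let $h,\delta>0$, and suppose that $K_h\ge(1+\delta)\kappa g_h$ on $\Omega\setminus\{0\}$. Let $n>p$, let $\hat{\mathbf S}$ be the sample covariance matrix, and put $\eta=\|\mathbf S^{-1/2}\hat{\mathbf S}\mathbf S^{-1/2}-\mathbf I\|$ (operator norm). For the index $\hat K_h$,*

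$$E\max_{i\le q}\sin\theta(\hat U_i)\le C\big(\sqrt{p/n}+E\eta\big),$$

*where $C$ depends only on $h,\delta,q$.*

By (13), the hypothesis of (b) holds for small $h$ and some $\delta$ whenever $g_0<\infty$ and (10) holds with $j=q$. For normal components the sub-Gaussian covariance bound (Vershynin (2018), Section 4.7) gives $E\eta\le C_1\sqrt{p/n}$, with $C_1$ depending only on $\min a_i$.

**Proof.** (a) For any law on $R^p$, the empirical characteristic function is almost surely uniformly consistent on balls of radius $e^{o(n)}$ (Csörgő, Totik (1983)). With (8), this gives $\hat J\to J$ uniformly on the unit sphere.

Consider a subsequence along which all the $\hat U_i$ converge, to $U_i$ say. The limits are $\mathbf S$-orthogonal unit vectors. The projectors onto the estimated constraint spaces converge, so each unit vector of $L_i$ is a limit of admissible vectors. Hence $U_i$ maximizes $J$ on $L_i$, and the $U_i$ span $\Omega$ by Theorem 1.

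(b) By equivariance take $\mathbf S=\mathbf I$. Write $\gamma=\gamma_{2h^2}$. Put $\Gamma(u)=E\gamma(u'(X_1-X_2))$ and let $\hat\Gamma(u)$ be the corresponding average over pairs. Then

$$K_h(U)=\Gamma(U/|U|),\qquad\hat K_h(U)=\hat\Gamma\big(U/(U'\hat{\mathbf S}U)^{1/2}\big).$$

We first bound $\varepsilon=\sup_u(|\hat\Gamma-\Gamma|+|\nabla\hat\Gamma-\nabla\Gamma|)$. For $l=0,1$ we have $\gamma^{(l)}(u'x)=\int1\{u'x\ge t\}\gamma^{(l+1)}(t)\,dt$. Represent the average over pairs as an average of means of independent terms (Hoeffding (1963)), and symmetrize. This gives

$$E\varepsilon\le\frac Cn\,E\sup_H\Big(\Big|\sum_l\sigma_l1_H(D_l)\Big|+\Big|\sum_l\sigma_lD_l1_H(D_l)\Big|\Big).$$

Here $H$ runs over half-spaces, $D_l=X_{2l}-X_{2l-1}$ for $l\le n/2$, and the $\sigma_l$ are independent random signs.

Condition on the sample and fix real weights $c=(c_l)$. Half-spaces have VC dimension $p+1$. Dudley's bound for VC classes (Vershynin (2018), Chapter 8), applied to the measure with masses proportional to $c_l^2$, shows that $\sup_H|\sum\sigma_lc_l1_H(D_l)|$ has mean at most $C\sqrt p\,|c|$. By the bounded differences inequality, its deviations are sub-Gaussian with scale $C|c|$.

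Apply this with $c_l=1$, and with $c_l=v'D_l$, where $v$ runs over a $1/2$-net of the unit sphere with at most $5^p$ points. In the latter case $|c|^2\le2n(1+\eta)$. Taking the maximum over the net, we obtain

$$E\varepsilon\le C\sqrt{p/n}\;E(1+\eta)^{1/2}\le C(\sqrt{p/n}+E\eta).$$

It remains to prove $\sin\theta(\hat U_i)\le C\zeta$, where $\zeta=\varepsilon+\eta$. We may assume that $\zeta$ is smaller than a constant depending on $h$ and $\delta$. Since $X_1-X_2$ has covariance $2\mathbf I$, the gradient and the Hessian of $\Gamma$ are bounded in norm by a constant depending on $h$. On the unit sphere the two normalizing maps above, and their derivatives, differ by at most $C\eta$. Hence on that sphere

$$|\hat K_h-K_h|+|\nabla\hat K_h-\nabla K_h|\le C\zeta,\qquad|\nabla\hat K_h|\le C.$$

Also $g_h\ge(4\pi(1+h^2))^{-1/2}$ by Jensen's inequality.

Normalize $|\hat U_i|=1$ and put $d_i=|\hat U_i^-|=\sin\theta(\hat U_i)$. The $i$-th constraint space has codimension $i-1<q$, so it contains a nonzero vector of $\Omega$. For small $\zeta$ this gives $K_h(\hat U_i)\ge(1+\delta/2)\kappa g_h$. Then (9) implies

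$$\delta g_hd_i\le|(\nabla K_h(\hat U_i))^-|.$$

The Lagrange condition is $\nabla\hat K_h(\hat U_i)=\sum_{j<i}\lambda_j\hat{\mathbf S}\hat U_j$. Multiplying by $\hat U_j'$ shows that $|\lambda_j|\le C$. Projecting on $N$, we get

$$d_i\le C\zeta+C\sum_{j<i}(d_j+\eta).$$

Induction on $i$ completes the proof. ∎

## 6. What happens when the assumptions are weakened.

The quadratic index is the only member of the family $Q_\beta$ for which a threshold as in Theorem 2 exists.

**Theorem 4.** *Let $\beta>0$, $\beta\ne1$ and $p\ge2$. There is a two-valued $V$ with the following property. For every $C$, some linear mixture with components (5) has $Q_\beta>C$ on $\Omega$, although no maximizer of $Q_\beta$ lies in $\Omega$.*

**Proof.** Let the density $f$ spread masses $1-\epsilon$ and $\epsilon$ uniformly over intervals of lengths $l_0,l_1\le\epsilon$ centred at $0$ and $1$. The integrals of $f^\beta$ over these intervals are $(1-\epsilon)^\beta l_0^{1-\beta}$ and $\epsilon^\beta l_1^{1-\beta}$. As $\beta\ne1$, the lengths can be chosen so that the first is at most $\epsilon$ times the second.

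When $\epsilon\to0$, the density $f$ concentrates at $0$, while $f^\beta/\int f^\beta$ concentrates at $1$. So $I(\tau)=\int f^\beta\,(f*\gamma_\tau)$ satisfies $I(\tau)/\int f^\beta\to\gamma_\tau(1)$. Since $\gamma_1(1)>\gamma_{1/2}(1)$, we can fix $f$ with $I(1)>I(1/2)$.

The derivative at $a=0$ of

$$R(\tau)=\int\big((1-a)f+a\,f*\gamma_\tau\big)^{1+\beta}$$

is $(1+\beta)(I(\tau)-\int f^{1+\beta})$. Hence $R(1)>R(1/2)$ for some small $a>0$. By continuity in $L^{1+\beta}$, this inequality persists for

$$R(\tau)=\int\big(\mu*((1-a)\gamma_{\lambda\tau}+a\gamma_\tau)\big)^{1+\beta},$$

if we first take $\lambda>0$ small and then take a finitely supported law $\mu$ close to $f$.

Finally, replace $\mu$ by the average of $\mu$ and its translate by $A$. As $A\to\infty$, both values of $R$ are multiplied by factors tending to $2^{-\beta}$, and the variance $b^2$ of $\mu$ tends to infinity.

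Let $V$ equal $\lambda$ or $1$ with probabilities $1-a$ and $a$. Take the linear mixture with $m_\nu\sim\mu$ and $w_0^2=1/2$. At $w^2=\tau$ its index is $(b^2+\tau EV)^{\beta/2}R(\tau)$. For large $A$ this exceeds $C$ at $\tau=1/2$ and is still larger at $\tau=1$. ∎

For unrestricted generators, no change of index can rescue the original assertion. Call a PI *continuous at the normal law* if its values tend to its normal value whenever the standardized densities tend to $\gamma_1$ uniformly and with all moments. The indices $Q_\beta$ and the usual moment indices have this property.

**Theorem 5.** *Let $p\ge2$.*

*(a) There is a mixture (2), with a compactly supported generator, for which no PI is exact.*

*(b) No PI continuous at the normal law is exact for all mixtures (2) that have a positive, strictly decreasing generator and all moments finite.*

**Proof.** Put $j=\lfloor p/2\rfloor$ and $\ell=2j+4$. Let $Z$ be the sum of $\ell$ independent variables uniform on $[-1,1]$, and write its density as $e(z)=H(z^2)$. This B-spline belongs to $C^{\ell-2}$, and $e^{(l)}$ has exactly $l$ zeros in $(-\ell,\ell)$ for $l\le\ell-2$ (Curry, Schoenberg (1966)). We claim that

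$$(-1)^iH^{(i)}>0\ \text{ on }(0,\ell^2),\qquad 1\le i\le j+1.\tag{14}$$

Put $\chi(u)=u^{i-1/2}H^{(i)}(u)$. For $z>0$,

$$e^{(2i)}(z)=4^iz\,\chi^{(i)}(z^2).$$

Both sides are linear differential operators applied to $H$, and the identity is checked on the powers $H(u)=u^\alpha$.

Near zero, $H$ is a polynomial plus a multiple of $u^{(\ell-1)/2}$. Hence $\chi$ and its first $i-1$ derivatives vanish at $0$. They also vanish at $\ell^2$. If $H^{(i)}$ had a zero in between, Rolle's theorem would give $i+1$ interior zeros of $\chi^{(i)}$. Then $e^{(2i)}$ would have at least $2i+2$ zeros, which is impossible. So $H^{(i)}$ has constant sign, and $H^{(i-1)}(u)=-\int_u^{\ell^2}H^{(i)}$ shows that the signs alternate. This proves (14).

Thus $(-\pi)^{-j}H^{(j)}(|y|^2)$ is nonnegative and radially nonincreasing on $R^{2j+1}$. Integrating out two coordinates lowers $j$ by one. It is therefore a density with one-dimensional marginals $e$. Let $Y$ have its $p$-dimensional marginal, which is again radially nonincreasing.

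Let $m$ be the sum of $\ell$ independent random signs. A uniform variable on $[-1,1]$ plus an independent sign is uniform on $[-2,2]$. Hence $m+Z$ has the law of $2Z$. In the linear mixture with centres distributed as $m$ and noise $Y$, every PI has the same value on $\Omega$ and on $N$. This proves (a).

For (b), let $G$ be an independent standard normal vector. For each integer $l$, the density of $G+2^lY$ is positive and radially strictly decreasing, because $Y$ is a mixture of uniform laws on centred balls. Its marginal is $Z_l=G_1+2^lZ$, and $2^lm+Z_l$ has the law of $Z_{l+1}$.

Suppose that $Q$ is exact for all the mixtures in question. Comparing $\Omega$ with $N$ gives $Q(Z_{l+1})>Q(Z_l)$ for every $l$. Letting $l\to-\infty$, we get $Q(Z_0)>Q(G_1)$.

Exactness also gives $Q(Z_0+\sigma B_n)>Q(Z_0)$, where $B_n$ is an independent standardized sum of $n$ random signs and $\sigma>0$. Let $n\to\infty$ and then $\sigma\to\infty$. Along a diagonal sequence the standardized laws approach the normal law with all moments, and their densities converge uniformly by Fourier inversion. Therefore $Q(G_1)\ge Q(Z_0)$, a contradiction. ∎

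**Remark.** It is not decided here whether some continuous PI is exact for all normal scale mixtures (5), without condition (6) and without separation.

## References.

Becquart C., Archimbaud A., Ruiz-Gazen A., Prilć L., Nordhausen K. (2024) Invariant coordinate selection and Fisher discriminant subspace beyond the case of two groups. arXiv:2409.17631.

Bobkov S., Marsiglietti A. (2017) Variants of the entropy power inequality. IEEE Trans. Inform. Theory, 63; arXiv:1609.04897.

Carlen E.A., Loss M. (1993) Sharp constant in Nash's inequality. Internat. Math. Res. Notices, p. 213-215.

Csörgő S., Totik V. (1983) On how long interval is the empirical characteristic function uniformly consistent? Acta Sci. Math. (Szeged), 45, p. 141-149.

Curry H.B., Schoenberg I.J. (1966) On Pólya frequency functions IV. J. Analyse Math., 17, p. 71-107.

Friedman J.H., Tukey J.W. (1974) A projection pursuit algorithm for exploratory data analysis. IEEE Trans. Comput., C-23, p. 881-890.

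Goyal N., Shetty A. (2019) Non-Gaussian component analysis using entropy methods. Proc. 51st ACM STOC; arXiv:1807.04936.

Halgreen C. (1979) Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. Z. Wahrsch. Verw. Gebiete, 47, p. 13-17.

Hoeffding W. (1963) Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 58, p. 13-30.

Huber P.J. (1985) Projection pursuit. Ann. Statist., 13, p. 435-475.

Jones M.C., Sibson R. (1987) What is projection pursuit? J. Roy. Statist. Soc. A, 150, p. 1-37.

Peña D., Prieto F.J. (2001) Cluster identification using projections. J. Amer. Statist. Assoc., 96, p. 1433-1445.

Peña D., Prieto F.J., Viladomat J. (2010) Eigenvectors of a kurtosis matrix as interesting directions to reveal cluster structure. J. Multivariate Anal., 101, p. 1995-2007.

Pham D.-T., Vrins F., Verleysen M. (2008) On the risk of using Rényi's entropy for blind source separation. IEEE Trans. Signal Process., 56, p. 4611-4620.

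Radojičić U., Nordhausen K., Virta J. (2021) Large-sample properties of unsupervised estimation of the linear discriminant using projection pursuit. Electron. J. Statist., 15, p. 6677-6739.

Schoenberg I.J. (1938) Metric spaces and completely monotone functions. Ann. of Math., 39, p. 811-841.

Tyler D.E., Critchley F., Dümbgen L., Oja H. (2009) Invariant co-ordinate selection. J. Roy. Statist. Soc. B, 71, p. 549-592.

Vershynin R. (2018) High-Dimensional Probability. Cambridge: Cambridge University Press.

Yenyukov I.S. (1988) Detecting structures by means of projection pursuit. In "COMPSTAT 1988". Heidelberg: Physica-Verlag.
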